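# On the largest gain from the shift in the parameterized SHSS method for singular complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex symmetric linear systems; P-SHSS method; Semi-convergence factor; Optimal parameters; Sharp lower bounds

**Abstract.** The parameterized single-step HSS (P-SHSS) iteration for $(W+iT)x=b$, with $W,T$ real symmetric positive semi-definite, depends on a shift $\alpha>0$ and a weight $\omega>0$. A Frobenius norm argument has led to the recommendation $\alpha\to0$. We determine how much this choice can lose. Suppose that $W+iT$ has rank $r\ge2$ and that its numerical range spans an angle $2\delta>0$ at the origin. The best semi-convergence factor in the zero-shift limit is $\tan\delta$. We prove that no parameters give a factor below $\tan\delta\,\tan\frac{\pi-2\delta}{2r}$, and that this bound is best possible for every such $r$ and $\delta$. For fixed $\omega$, we bound the gain from the shift in terms of the rank, of a condition number together with the rank, and of a dimension-free effective rank. When the zero-shift factor is at most one, these bounds are respectively best possible, exact in the leading term as $r\to\infty$, and attained up to an absolute constant along a sequence of systems. As an application, we show that the recommended parameters make the iteration diverge on a larger instance of a published test problem.

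## 1. Introduction

This paper concerns consistent linear systems

$$Ax\equiv(W+iT)x=b,\tag{1.1}$$

in which $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and may have a common null space. We write $r=\operatorname{rank}(A)$. The numerical range of $A$ lies in the closed first quadrant, and $2\delta\in[0,\pi/2]$ denotes the angle of the smallest sector with vertex $0$ that contains it. Throughout we assume $\delta>0$, which forces $r\ge2$. This excludes only scalar multiples of real matrices.

The Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1] was adapted to complex symmetric systems by Bai, Benzi and Chen [2]. Li and Wu [3] introduced a single-step version, and Zeng and Ma [4] added a weight $\omega$ to obtain the P-SHSS method. Each of its steps solves one real system with matrix $\alpha I+\omega W+T$. Li and Ma [5] studied its semi-convergence for singular $A$. By minimizing the Frobenius norm of the remainder of the splitting, they arrived at

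$$\alpha\to0_+,\qquad \omega_*=\frac{\operatorname{tr}(W^2)-\operatorname{tr}(T^2)+\sqrt{(\operatorname{tr}(W^2)-\operatorname{tr}(T^2))^2+4(\operatorname{tr}(WT))^2}}{2\operatorname{tr}(WT)}.\tag{1.2}$$

For $\alpha=0$ and nonsingular $A$ one obtains the method of Hezari, Salkuyeh and Edalatpour [6], whose optimal factor is $\tan\delta$ in our notation. Xiao and Wang [7] studied a relaxed form of it. The zero-shift factor also appears in upper bounds for GMRES with Hermitian preconditioners [8].

Rule (1.2) discards one of the two parameters, so it is natural to ask how much faster the method could have been with that parameter kept. This calls for lower bounds on the semi-convergence factor $\vartheta(\alpha,\omega)$. The estimates in [3–5] are upper bounds, and we know of no earlier treatment of the question.

If $W$ and $T$ commute, the shift can improve $\tan\delta$ only to $\sin\delta$, a factor of at most $\sqrt2$. In general the answer is very different. Our main result is

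$$\inf_{A}\ \inf_{\alpha,\omega>0}\vartheta(\alpha,\omega)=\tan\delta\,\tan\frac{\pi-2\delta}{2r},\tag{1.3}$$

where $A$ ranges over the matrices in (1.1) with given $r\ge2$ and $\delta\in(0,\pi/4]$. The possible loss therefore grows linearly with the rank. It remains unbounded under any bound $\kappa>1$ on the condition number of $\omega W+T$ on its range. On the other hand, if the zero-shift factor is at most one, the loss at fixed $\omega$ is bounded independently of the dimension by a function of the effective rank defined in (2.3).

Several of our tools are classical. The angle identity in Lemma 3.1 goes back to Horn and Steinberg [9]. The extremal matrices are discrete Volterra operators, and Lemmas 3.2 and 3.3 adapt the triangular truncation method of Gohberg, Krein and Matsaev [10]. The logarithm in Theorem 3.3 has the same origin as in Kahan's inequality for matrices with real spectrum [11]. Theorem 3.4 is a quantitative relative of the theorems of Lidskii and Krein on dissipative operators [12]. Its proof combines a matrix analogue of M. Riesz's $L\log L$ inequality [13, Ch. VII] with a device of Bennett [14].

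Section 2 reduces the iteration to a normal form. Section 3 proves the lower bounds and their sharpness, and then examines $\omega_*$. Section 4 gives two examples, and Section 5 concludes.

## 2. The P-SHSS method and its zero-shift limit

We first recall the method. The eigenvalues $\lambda_j(\cdot)$ of a Hermitian matrix are listed in decreasing order, and $\operatorname{arccot}$ takes values in $(0,\pi)$.

**Algorithm 2.1** (*The P-SHSS method* [4,5]). Choose $\alpha,\omega>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,\dots$, solve

$$(\alpha I+\omega W+T)x^{(k+1)}=\big(\alpha I-i(\omega T-W)\big)x^{(k)}+(\omega-i)b.$$

Since $\operatorname{null}(A)=\operatorname{null}(W)\cap\operatorname{null}(T)$, a real orthogonal change of basis gives $W=\tilde W\oplus0$ and $T=\tilde T\oplus0$, where $\tilde W+\tilde T$ is positive definite of order $r$. Put

$$H=\omega\tilde W+\tilde T,\qquad K=\omega\tilde T-\tilde W,$$

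and let $\eta_{\min},\eta_{\max}>0$ be the extreme eigenvalues of $H$. As shown in [5], the semi-convergence factor is

$$\vartheta=\vartheta(\alpha,\omega)=\rho\big((\alpha I+H)^{-1}(\alpha I-iK)\big),\tag{2.1}$$

and the method is semi-convergent exactly when $\vartheta<1$.

Simultaneous diagonalization by congruence gives $\tilde W+i\tilde T=Y^\top\operatorname{diag}(e^{i\phi_j})Y$, with $Y$ real and nonsingular and $\pi/2\ge\phi_1\ge\dots\ge\phi_r\ge0$. Thus $2\delta=\phi_1-\phi_r$. If $\omega=\cot\theta$ with $0<\theta<\pi/2$, the eigenvalues of $H^{-1}K$ are

$$\tau_j=\tan(\phi_j-\theta),\qquad\text{so that}\qquad\arctan\tau_1-\arctan\tau_r=2\delta.\tag{2.2}$$

We shall use the three quantities

$$\tau=\tau(\omega)=\max_j|\tau_j|,\qquad a=\operatorname{arccot}\tau,\qquad\nu=\frac1\tau\sum_{j=1}^r|\tau_j|.\tag{2.3}$$

By (2.1), $\tau=\lim_{\alpha\to0}\vartheta(\alpha,\omega)$, and by (2.2), $\min_\omega\tau(\omega)=\tan\delta$. We call $\tau$ the *zero-shift factor*, $\tau/\vartheta$ the *gain*, and $\nu\in[1,r]$ the *effective rank*.

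The following elementary facts show in particular that the zero-shift limit is never optimal.

**Lemma 2.1.**

1. *If $0<\alpha\le2\tau^2\eta_{\min}$, then $\vartheta<\tau$.*
2. *If $\tau\le1$, then $\vartheta<1$ for every $\alpha>0$.*
3. *If $WT=TW$, then $\vartheta\ge\tau/\sqrt{1+\tau^2}\ge\sin\delta$.*

**Proof.** As in [5], an eigenvalue of the matrix in (2.1) with unit eigenvector $x$ equals $(\alpha-ik)/(\alpha+h)$, where $h=x^*Hx\ge\eta_{\min}$ and $k=x^*Kx$. Since $|k|\le\tau h$, its squared modulus is at most $(\alpha^2+\tau^2h^2)/(\alpha+h)^2$. This gives 1 and 2. In the commuting case some common eigenvector of $H$ and $K$ has $|k|=\tau h$, and 3 follows from $(\alpha+h)^2\le(\alpha^2+\tau^2h^2)(1+\tau^{-2})$. ∎

Now define

$$P=\alpha(\alpha I+H)^{-1},\qquad Q=(\alpha I+H)^{-1/2}K(\alpha I+H)^{-1/2},\qquad L=Q+iP.\tag{2.4}$$

Then $0\prec P\prec I$, and the matrix in (2.1) is similar to $-iL$. Hence $\vartheta=\rho(L)$. We denote the eigenvalues of $L$ by $z_j=\mu_j+id_j$, where $d_j>0$.

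For any Hermitian $Q,P$ with $P\prec I$, we call the eigenvalues $\tau_1\ge\dots\ge\tau_r$ of $(I-P)^{-1}Q$ the *slopes* of $Q+iP$. For (2.4) they are the numbers in (2.2). Sylvester's law of inertia, applied to $Q-t(I-P)$, shows that

$$\lambda_j(Q+tP)-t\ \text{ has the same sign as }\ \tau_j-t\qquad(t\in\mathbb R).\tag{2.5}$$

Exchanging $W$ and $T$ and replacing $(\alpha,\omega)$ by $(\alpha/\omega,1/\omega)$ keeps $P$ and changes the sign of $Q$. This *reflection* negates the slopes and replaces $z_j$ by $-\bar z_j$. It preserves $\vartheta,\tau,\nu,\delta$ and $\eta_{\max}/\eta_{\min}$.

All our sharpness proofs use the following converse of (2.4).

**Lemma 2.2.** *Let $L=Q+iP$ be a Toeplitz matrix of order $r$, with $Q,P$ Hermitian and $0\preceq P\prec I$. Suppose that its slopes lie in $[-1,1]$. For all $\alpha,\varepsilon>0$ and $n>r$ there is a system (1.1) of rank $r$ that has these slopes at $\omega=1$ and satisfies $\vartheta(\alpha,1)\le\rho(L)+\varepsilon$. Moreover:*

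1. *If $P\succ0$, one can have $\vartheta(\alpha,1)=\rho(L)$, with $H$ similar to $\alpha(P^{-1}-I)$.*
2. *If $P$ is real and $Q$ is purely imaginary, the slopes are symmetric about $0$, and the system satisfies $\operatorname{tr}(W^2)=\operatorname{tr}(T^2)$.*

**Proof.** We may assume $\varepsilon<1$. If $P$ is singular, replace $L$ by $(1-\varepsilon)L+i\varepsilon I$. This multiplies both $Q$ and $I-P$ by $1-\varepsilon$, so it preserves the slopes. It makes $P$ positive definite and raises $\rho(L)$ by at most $\varepsilon$.

Let $J$ be the reversal matrix and $U=(I+iJ)/\sqrt2$. Since $JLJ=L^\top$, the matrix $U^*LU$ is complex symmetric (cf. [15]). Thus $P'=U^*PU$ and $Q'=U^*QU$ are real symmetric. Set

$$H=\alpha(P'^{-1}-I),\quad K=\alpha P'^{-1/2}Q'P'^{-1/2},\quad W=\tfrac12(H-K)\oplus0,\quad T=\tfrac12(H+K)\oplus0.$$

The assumption on the slopes says $-H\preceq K\preceq H$, so $W,T\succeq0$. For $\omega=1$, formula (2.4) returns $U^*LU$. This proves the main assertion and part 1.

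In part 2, complex conjugation changes $(I-P)^{-1}Q$ into its negative, which gives the symmetry. Also $\operatorname{tr}(T^2)-\operatorname{tr}(W^2)=\operatorname{tr}(HK)=\alpha^2\operatorname{tr}((P^{-2}-P^{-1})Q)$. This vanishes because $P$ is symmetric and $Q$ is skew-symmetric. ∎

## 3. Lower bounds for the semi-convergence factor and their sharpness

We begin with two lemmas. The first relates the eigenvalues of $L$ to its slopes. Arguments of points in the upper half-plane are taken in $(0,\pi)$.

**Lemma 3.1.** *Let $t\in\mathbb R$. If at least $k$ slopes of the matrix (2.4) are $\ge t$, then*

$$\sum_{j=1}^r\arg(t-\bar z_j)\ge k\operatorname{arccot}t.$$

*If at least $k$ slopes are $\le-t$, the same holds with $\arg(t+z_j)$ in place of $\arg(t-\bar z_j)$.*

**Proof.** Let $c_j(t)$ be the eigenvalues of $C(t)=P^{-1/2}(tI-Q)P^{-1/2}$. Taking determinants in $tI-L^*=P^{1/2}(C(t)+iI)P^{1/2}$ gives

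$$\sum_j\arg(t-\bar z_j)=\sum_j\operatorname{arccot}c_j(t)$$

modulo $2\pi$. Both sides are continuous in $t$ and tend to $0$ as $t\to+\infty$, so they are equal.

If $\tau_k\ge t$, then by (2.5) we have $tI-Q\preceq tP$ on a subspace of dimension $k$. Hence at least $k$ of the $c_j(t)$ are $\le t$. The other terms on the right are positive, and the first claim follows. The second follows by reflection. ∎

Let $E$ be the $r\times r$ matrix of ones, and let $S$ be the Hermitian matrix with entries $S_{jk}=i\operatorname{sgn}(k-j)$. Then $S+iE$ is upper triangular and $S-iE$ is lower triangular.

**Lemma 3.2.** *Let $t=\cot\beta$ with $0<\beta<\pi$. Then*

$$\lambda_j(S+tE)=\cot\frac{\beta+(j-1)\pi}{r},\qquad j=1,\dots,r.$$

*For every real unit vector $x$,*

$$\lambda_j\big(\operatorname{diag}(x)(S+tE)\operatorname{diag}(x)\big)\le\frac1{\beta+(j-1)\pi}.$$

**Proof.** For real $x$ and $s$, the determinant of $sI-\operatorname{diag}(x)(S+tE)\operatorname{diag}(x)$ is an affine function of $t$, because $E$ has rank one. By triangularity it equals $\Pi(s)=\prod_l(s+ix_l^2)$ at $t=-i$, and $\overline{\Pi(s)}$ at $t=i$. It therefore equals $\Re\Pi(s)-t\,\Im\Pi(s)$. Where $\Pi(s)\ne0$, this is

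$$|\Pi(s)|\,\frac{\sin(\beta-\arg\Pi(s))}{\sin\beta}.$$

If all $x_l=1$, then $\arg\Pi(s)=r\operatorname{arccot}s$, which gives the first formula.

For a unit vector and $s>0$, we have $\arg\Pi(s)=\sum_l\arctan(x_l^2/s)\le1/s$. This function has negative derivative and tends to $0$ at infinity. So the positive eigenvalues are simple, and the $j$th of them solves $\arg\Pi(s)=\beta+(j-1)\pi$. The second formula follows. ∎

Consider the upper triangular Toeplitz matrices

$$L_{\mu,d}=\mu I+d(S+iE),\qquad\mu\in\mathbb R,\quad0<rd<1.\tag{3.1}$$

Here $P=dE$ satisfies $0\preceq P\prec I$, and the only eigenvalue of $L_{\mu,d}$ is $\mu+id$. By (2.5) and Lemma 3.2, its $j$th slope is the unique real solution of

$$t=\mu+d\cot\frac{\operatorname{arccot}t+(j-1)\pi}{r}.\tag{3.2}$$

In particular, its slopes are distinct. We can now find the largest gain for fixed $\omega$.

**Theorem 3.1.** *Let $\alpha,\omega,t>0$. If at least $k$ of the $\tau_j$ are $\ge t$, or at least $k$ of them are $\le-t$, then*

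$$\vartheta(\alpha,\omega)\ge t\sin\Big(\frac kr\operatorname{arccot}t\Big).\tag{3.3}$$

*In particular,*

$$\vartheta(\alpha,\omega)\ge\tau\sin(a/r).\tag{3.4}$$

*For every $r\ge2$ and $\tau\in(0,1]$, the bound (3.4) is best possible.*

**Proof.** By reflection it suffices to treat the first alternative, and we may assume $\vartheta<t$. Every $z_j$ lies in the disc $|z|\le\vartheta$, so $\arg(t-\bar z_j)\le\arcsin(\vartheta/t)$. Lemma 3.1 gives $r\arcsin(\vartheta/t)\ge k\operatorname{arccot}t$, which is (3.3).

For sharpness, take $\mu=\tau\sin^2(a/r)$ and $d=\tau\sin(a/r)\cos(a/r)$ in (3.1). Then $rd\le a\cot a<1$ and $|\mu+id|=\tau\sin(a/r)$. Since $\mu+d\cot(a/r)=\tau$, the largest slope is $\tau$. Furthermore,

$$\lambda_r(Q-\tau P)+\tau=\mu-d\cot(a/r)+\tau=2\mu>0,$$

so the smallest slope exceeds $-\tau$. Lemma 2.2 now applies. ∎

By (3.3), the gain stays bounded if $\tau\le1$ and a fixed fraction of the $|\tau_j|$ are comparable to $\tau$.

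The systems just constructed have slopes that are not symmetric about $0$, so their weight is not optimal at zero shift. To let both parameters vary, we must use both ends of the spectrum at once. Put

$$f_r(\delta)=\tan\delta\,\tan\frac{\pi-2\delta}{2r},\qquad0<\delta<\frac\pi2.$$

**Theorem 3.2.** *Let $A$ in (1.1) have rank $r\ge2$ and half-angle $\delta\in(0,\pi/4]$. Then*

$$\vartheta(\alpha,\omega)\ge f_r(\delta)\qquad\text{for all }\alpha,\omega>0.\tag{3.5}$$

*Conversely, for all such $r,\delta$ and every $\varepsilon>0$, there is a singular system with this rank and half-angle for which*

$$\omega_*=1,\qquad\tau(1)=\tan\delta,\qquad\vartheta(1,1)\le f_r(\delta)+\varepsilon.$$

**Proof.** *Step 1: a bound for a single point.* We use twice that $r\sin(y/r)\ge\sin y$ on $(0,\pi)$. First,

$$\frac{d}{dy}\log\frac{\tan(y/r)}{\tan y}=\frac2{r\sin(2y/r)}-\frac2{\sin2y}\le0\qquad(0<y<\pi/2),$$

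so $f_r$ is nondecreasing. Second, $g(y)=\sin(y/r)/\sin y$ is log-convex on $(0,\pi)$, because $(\log g)''=\csc^2y-r^{-2}\csc^2(y/r)\ge0$.

Let $t_\pm>0$ and $a_\pm=\operatorname{arccot}t_\pm$. Suppose that a point $z=\mu+id$ with $d>0$ satisfies

$$\arg(t_+-\bar z)\ge a_+/r,\qquad\arg(t_-+z)\ge a_-/r.\tag{3.6}$$

Then $t_+-\mu\le d\cot(a_+/r)$ and $t_-+\mu\le d\cot(a_-/r)$. Add these inequalities and put $y=(a_++a_-)/2$. Log-convexity gives

$$d\ge\frac{\cot a_++\cot a_-}{\cot(a_+/r)+\cot(a_-/r)}=\frac{\sin2y}{\sin(2y/r)}\,g(a_+)g(a_-)\ge\frac{\sin2y}{\sin(2y/r)}\,g(y)^2=\frac{\tan(y/r)}{\tan y}.$$

Thus (3.6) implies

$$|z|\ge f_r\big(\tfrac12(\arctan t_++\arctan t_-)\big).\tag{3.7}$$

*Step 2: proof of (3.5) for $r\ge3$.* Put $t_+=\tau_1$ and $t_-=-\tau_r$, so that $\arctan t_++\arctan t_-=2\delta$. By reflection assume $t_+\ge t_-$. There are three cases.

(i) Suppose $t_->\vartheta$. For $0<s<1$ and $0<\beta<\pi$ let

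$$h_s(\beta)=\arg(1-se^{-i\beta})=\arctan\frac{s\sin\beta}{1-s\cos\beta}.$$

This function increases with $s$. It is concave in $\beta$, since

$$h_s'(\beta)=\frac12\Big(\frac{1-s^2}{1-2s\cos\beta+s^2}-1\Big)$$

decreases. With $\beta_j=\arg z_j$, Lemma 3.1 and $|z_j|\le\vartheta$ give

$$a_+\le\sum_jh_{\vartheta/t_+}(\beta_j),\qquad a_-\le\sum_jh_{\vartheta/t_-}(\pi-\beta_j).$$

Let $\beta$ be the mean of the $\beta_j$. By Jensen's inequality, the single point $z=\vartheta e^{i\beta}$ satisfies both conditions in (3.6). Hence (3.7) gives (3.5).

(ii) Suppose $t_-\le\vartheta$ and $t_+\ge2\vartheta$. Let $z=\vartheta e^{i\beta}$, where $\beta=\arccos(\vartheta/t_+)\ge\pi/3$. By (3.3),

$$\arg(t_+-\bar z)=\arcsin(\vartheta/t_+)\ge a_+/r.$$

Also $\arg(\vartheta+z)=\beta/2\ge\pi/6>(\operatorname{arccot}\vartheta)/r$. So (3.6) holds with $\vartheta$ in place of $t_-$. Now (3.7) and the monotonicity of $f_r$ give (3.5).

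(iii) Suppose $t_-\le\vartheta$ and $t_+<2\vartheta$. Then $2\delta\le\arctan2\vartheta+\arctan\vartheta\le2\arctan(3\vartheta/2)$. Therefore

$$\vartheta\ge\tfrac23\tan\delta>\tan\delta\,\tan(\pi/6)\ge f_r(\delta).$$

*Step 3: proof of (3.5) for $r=2$.* Here $f_2(\delta)=\sin\delta/(1+\sin\delta)$, and we may assume $\vartheta<1$. Pass to a Schur basis of $L$ and let $\zeta$ be its off-diagonal entry. Positivity of $P$ gives $|\zeta|^2\le4d_1d_2$.

The matrix $Z=I+iL=(I-P)+iQ$ is $*$-congruent to $\operatorname{diag}(1+i\tau_1,1+i\tau_2)$. Hence $(Z^*)^{-1}Z$ has eigenvalues $e^{2i\arctan\tau_j}$, and its trace has modulus $2\cos2\delta$. Computing this trace in the Schur basis, with $\xi_j=1+iz_j$, gives

$$2|\xi_1\xi_2|\cos2\delta=\big|2\Re(\xi_1\bar\xi_2)-|\zeta|^2\big|.$$

Since $2|\xi_1\xi_2|\le|\xi_1|^2+|\xi_2|^2$, it follows that

$$4|\xi_1\xi_2|\sin^2\delta\le|\xi_1-\xi_2|^2+|\zeta|^2\le|z_1-z_2|^2+4d_1d_2=|z_1-\bar z_2|^2\le4\vartheta^2.$$

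As $|\xi_j|\ge1-\vartheta$, we get $(1-\vartheta)\sin\delta\le\vartheta$, which is (3.5).

*Step 4: sharpness.* Take $\mu=0$ and $d=f_r(\delta)$ in (3.1). With $y=\pi/2-\delta$, we have $rd=r\tan(y/r)/\tan y<1$ and $d\cot(y/r)=\cot y$. By (3.2), the largest slope is $\tan\delta$. Since $P$ is real and $Q$ is purely imaginary, the smallest slope is $-\tan\delta$.

Lemma 2.2 gives a system with $\tau(1)=\tan\delta$, $\vartheta(1,1)\le f_r(\delta)+\varepsilon$ and $\operatorname{tr}(W^2)=\operatorname{tr}(T^2)$. We may take $\varepsilon$ so small that $f_r(\delta)+\varepsilon<\sin\delta$. By Lemma 2.1, $W$ and $T$ then do not commute, so $\operatorname{tr}(WT)>0$. Formula (1.2) gives $\omega_*=1$. ∎

This proves (1.3). In the systems of Step 4, $\omega_*$ is the best possible weight at zero shift, so the whole loss comes from letting $\alpha\to0$.

These systems become ill conditioned as $\varepsilon\to0$. To see what else limits the gain, we need one more lemma.

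**Lemma 3.3.** *Suppose $\tau_1=\tau$. There is an orthonormal basis in which $L$ is upper triangular and*

$$\tau=\sum_jx_j^2\mu_j+\operatorname{tr}(PX),\tag{3.8}$$

*where $x$ is a real unit vector and $X$ is a Hermitian matrix with*

$$X_{jj}=\tau x_j^2,\qquad\operatorname{tr}(X^2)\le1+\tau^2,\qquad\lambda_j(X)\le\frac1{a+(j-1)\pi}.$$

*In this basis the diagonal of $P$ is $(d_1,\dots,d_r)$.*

**Proof.** In a Schur basis we have $P_{jj}=d_j$ and $Q=\operatorname{diag}(\mu_j)+S\circ P$, where $\circ$ is the entrywise product. By (2.5) there is a unit vector $x$ with $(Q+\tau P)x=\tau x$. Multiplying the basis vectors by unimodular numbers makes $x$ real and keeps $L$ triangular. Let $X$ be the transpose of $\operatorname{diag}(x)(S+\tau E)\operatorname{diag}(x)$. Then $\tau=x^\top(Q+\tau P)x$ is (3.8). The stated properties follow from the entries of $X$ and from Lemma 3.2. ∎

**Theorem 3.3.** *Let $\alpha,\omega>0$ and $\eta_{\max}/\eta_{\min}\le\kappa$, and put $\ell=1/a+(1+\ln r)/\pi$. Then*

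$$\frac\tau\vartheta\le\sqrt{1+\tau^2}+(\kappa-1)\ell\tag{3.9}$$

*and*

$$\vartheta\ge\tau-\frac{\alpha\,\ell}{\alpha+\eta_{\min}}.\tag{3.10}$$

*Furthermore, fix $\kappa>1$ and $\tau\in(0,1]$. Let $\Gamma_r$ be the supremum of the gain over all systems of rank $r$ and all parameters with zero-shift factor $\tau$ and $\eta_{\max}/\eta_{\min}\le\kappa$. Then*

$$\lim_{r\to\infty}\frac{\Gamma_r}{\ln r}=\frac{\kappa-1}\pi.\tag{3.11}$$

**Proof.** By reflection assume $\tau_1=\tau$. By Lemma 3.3, the positive eigenvalues of $X$ have sum at most $\ell$. Hence $\operatorname{tr}(BX)\le\ell\|B\|_2$ for every $B\succeq0$. Taking $B=P$ in (3.8) gives (3.10).

Next let $p=\lambda_r(P)$. Then $p\le d_j\le\vartheta$ for all $j$, and $\|P-pI\|_2\le(\kappa-1)p$. Since $\operatorname{tr}X=\tau$, identity (3.8) gives

$$\tau\le\sum_jx_j^2(\mu_j+\tau d_j)+\operatorname{tr}\big((P-pI)X\big)\le\vartheta\sqrt{1+\tau^2}+(\kappa-1)\vartheta\ell.$$

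This proves (3.9) and the upper estimate in (3.11).

For the lower estimate, fix $0<\beta<\kappa-1$ and $0<\varepsilon<1$. Let $F$ be the real Toeplitz matrix with $F_{jj}=\varepsilon$ and

$$F_{jk}=\frac{\sin(\pi\varepsilon(j-k))}{\pi(j-k)}\qquad(j\ne k).$$

Its symbol is the indicator function of $[-\pi\varepsilon,\pi\varepsilon]$, so $0\preceq F\preceq I$. For the unit vector with entries $v_j=e^{-i\pi\varepsilon j}/\sqrt r$,

$$v^*(S\circ F)v=\frac1\pi\sum_{l=1}^{r-1}\Big(1-\frac lr\Big)\frac{1-\cos2\pi\varepsilon l}{l}=\frac{\ln r}\pi+O(1),$$

where the constant depends on $\varepsilon$. Set

$$P=p(I+\beta F),\qquad Q=p\beta\,(S\circ F),\qquad p=\frac{\tau}{\lambda_1\big(\beta(S\circ F)+\tau(I+\beta F)\big)}.$$

Then $\tau/p\ge(\beta/\pi)\ln r-O(1)$. In particular $p\to0$, and $0\prec P\prec I$ for large $r$.

The matrix $Q+iP$ is upper triangular Toeplitz with spectral radius $p(1+\beta\varepsilon)$. Its slopes are symmetric about $0$, and the largest is $\tau$ by (2.5). The system given by Lemma 2.2(1) satisfies

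$$\frac{\eta_{\max}}{\eta_{\min}}\le\frac{(1+\beta)(1-p)}{1-p(1+\beta)}\le\kappa$$

for large $r$. Hence $\liminf\Gamma_r/\ln r\ge\beta/(\pi(1+\beta\varepsilon))$. Letting $\varepsilon\to0$ and $\beta\to\kappa-1$ proves (3.11). ∎

Good conditioning therefore does not bound the gain. The effective rank $\nu$ does, whatever the dimension. We use two standard trace inequalities [16]:

- Klein's inequality: $\operatorname{tr}(B\log B-B\log C)\ge\operatorname{tr}(B-C)$ for Hermitian positive definite $B,C$.
- The Golden–Thompson inequality: $\operatorname{tr}e^{B+C}\le\operatorname{tr}(e^Be^C)$ for Hermitian $B,C$.

**Theorem 3.4.** *For all $\alpha,\omega>0$,*

$$\frac\tau\vartheta\le\frac{e\,a}{\sin^2a}\exp\Big(\frac{\pi\nu}{2a}\Big).\tag{3.12}$$

*If $\tau\le1$, the coefficient $ea/\sin^2a$ is at most $e\pi/2$. Conversely, for every $\tau\in(0,1]$ and $r\ge2$, there are a singular system of rank $r$ and parameters with zero-shift factor $\tau$ such that*

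$$\frac\tau\vartheta>\frac r2>\frac{e^{-7}}2\exp\Big(\frac{\pi\nu}{2a}\Big).\tag{3.13}$$

**Proof.** Assume $\tau_1=\tau$ and work in the basis of Lemma 3.3. Put $D=\operatorname{diag}(d_j)$ and

$$R=\operatorname{tr}(P\log P-P\log D)=\operatorname{tr}(P\log P)-\sum_jd_j\log d_j.$$

We first bound $R$. For $w>0$, write

$$(wI+P)^{-1/2}Q(wI+P)^{-1/2}=C\Lambda C,$$

where $\Lambda=(I-P)^{-1/2}Q(I-P)^{-1/2}$ and $C=(wI+P)^{-1/2}(I-P)^{1/2}$. The matrix $\Lambda$ has eigenvalues $\tau_j$, and $\|C\|_2^2\le1/w$. So the ordered singular values of $C\Lambda C$ are at most those of $\Lambda/w$. Therefore

$$\prod_j(w+d_j)\le|\det(wI+P-iQ)|\le\det(wI+P)\prod_j\Big(1+\frac{\tau_j^2}{w^2}\Big)^{1/2}.$$

Divide by $\det(wI+P)$, take logarithms and integrate over $0<w<\infty$. Since $\sum_jd_j=\operatorname{tr}P$, the left side integrates to $R$. Since $\int_0^\infty\log(1+t^2/w^2)\,dw=\pi|t|$, we obtain

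$$R\le\frac\pi2\sum_j|\tau_j|=\frac{\pi\nu\tau}2.\tag{3.14}$$

Now let $u>0$ and $\varphi(s)=e^s-1-s\ge0$. Apply Klein's inequality to $P$ and $\exp(\log D+auX)$, and then the Golden–Thompson inequality. This gives

$$au\operatorname{tr}(PX)\le R+\operatorname{tr}\big(D(e^{auX}-I)\big)\le R+au\operatorname{tr}(DX)+\vartheta\operatorname{tr}\varphi(auX).$$

The eigenvalues of $auX$ are at most $u$, and $\varphi(s)/s^2=\int_0^1(1-y)e^{sy}\,dy$ increases on $\mathbb R$. With $c=a/\sin a\ge1$, it follows that

$$\operatorname{tr}\varphi(auX)\le a^2\operatorname{tr}(X^2)\,\varphi(u)\le c^2\varphi(u).$$

Moreover,

$$\sum_jx_j^2\mu_j+\operatorname{tr}(DX)=\sum_jx_j^2(\mu_j+\tau d_j)\le\frac{\vartheta}{\sin a}.$$

Combining these estimates with (3.8) and (3.14) yields

$$au\tau\le\frac{\pi\nu\tau}2+\vartheta\big(cu+c^2\varphi(u)\big)\le\frac{\pi\nu\tau}2+\vartheta c^2e^u.$$

The choice $u=1+\pi\nu/(2a)$ gives $a\tau\le\vartheta c^2e^u$, which is (3.12). If $\tau\le1$, then $a\in[\pi/4,\pi/2)$. On this interval $\sin^2a$ is concave, and so $\sin^2a\ge2a/\pi$.

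For the converse, take $L_{0,d}$ with $d=\tau\tan(a/r)$, as in Step 4 of Theorem 3.2. Its slopes are symmetric about $0$, and $\tau_1=\tau$. By (3.2) and $\cot y\le1/y$, each positive slope with $j\ge2$ satisfies

$$\tau_j\le\frac{rd}{(j-1)\pi}.\tag{3.15}$$

Using $\tan y\le y(1+y^2)$ on $[0,\pi/4]$, we find

$$\frac{\pi\nu}{2a}\le\frac\pi a+\frac{\tan(a/r)}{a/r}(1+\ln r)\le4+\Big(1+\frac{\pi^2}{4r^2}\Big)(1+\ln r)<7+\ln r.$$

Finally, $\tau/d=\cot(a/r)>r/2$, since $\tan y\le4y/\pi$ on $[0,\pi/4]$. Lemma 2.2 with small $\varepsilon$ gives (3.13). ∎

**Remark 3.1.** By (3.15), the sums $\sum_j|\tau_j/\tau|^q$ stay bounded in these examples for every fixed $q>1$, while the gain tends to infinity. So $\nu$ cannot be replaced in Theorem 3.4 by any of these sums. This includes the Frobenius-type case $q=2$.

**Remark 3.2.** Theorems 3.1, 3.2 and 3.4 also bound the method with shift $\alpha V$ in place of $\alpha I$, for any real symmetric positive definite $V$. Its iteration matrix is similar to the P-SHSS iteration matrix for $V^{-1/2}AV^{-1/2}$, and this congruence preserves $r$, $\delta$ and the $\tau_j$.

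We end this section with the other half of rule (1.2).

**Proposition 3.1.** *Suppose $\operatorname{tr}(WT)>0$. Then $\omega_*=\cot\theta_*$, where $\theta_*=\frac12\arg\operatorname{tr}(A^2)$, and*

$$\tau(\omega_*)<\tan2\delta,$$

*with $\tan(\pi/2)=\infty$. For each $\delta$ this bound is best possible. If $\delta\le\pi/8$, the weight $\omega_*$ gives semi-convergence for every $\alpha>0$. For each $\delta\in(\pi/8,\pi/4]$, there are systems on which it fails to do so for all sufficiently small $\alpha$.*

**Proof.** Since $\operatorname{tr}(A^2)=\operatorname{tr}(W^2)-\operatorname{tr}(T^2)+2i\operatorname{tr}(WT)$, formula (1.2) reads $\omega_*=\cot2\theta_*+\csc2\theta_*=\cot\theta_*$. With $Y$ as in Section 2,

$$\operatorname{tr}(A^2)=\sum_{j,k}\big((YY^\top)_{jk}\big)^2e^{i(\phi_j+\phi_k)}.$$

The terms with $j=k$ have positive coefficients, and the sum has positive imaginary part. Hence $\phi_r<\theta_*<\phi_1$, and (2.2) gives the bound.

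For sharpness take $A=\operatorname{diag}(e^{2i\delta},se^{i\phi},1,0)$ with $0<\phi<2\delta$. Then $\theta_*\to\phi$ as $s\to\infty$, and $\phi$ may be arbitrarily small. The last two assertions follow from Lemma 2.1(2) and the continuity of (2.1) at $\alpha=0$. ∎

## 4. Examples

The first example illustrates Theorem 3.2, and the second applies (3.10) to a test problem from [5]. All values are obtained from closed formulas.

**Example 1.** Let $W=ww^\top$ and $T=vv^\top$, where $w=(1,-10,0)^\top$ and $v=(1,10,0)^\top$. Then $r=2$, $\delta=\pi/4$ and $\omega_*=1$. The zero-shift factor is at least $1$ for every weight. At $\omega=1$,

$$H=\begin{pmatrix}2&0\\0&200\end{pmatrix},\qquad K=\begin{pmatrix}0&20\\20&0\end{pmatrix}.$$

For $\alpha=10$, the matrix in (2.1) has trace $37/42$ and determinant $25/126$. Its eigenvalues are complex conjugates, so

$$\vartheta(10,1)=5/\sqrt{126}\approx0.445.$$

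This is close to the bound $\tan(\pi/8)\approx0.414$ of Theorem 3.2. It is well below $\sin(\pi/4)\approx0.707$, the limit for commuting matrices.

**Example 2** ([5, Example 2]). Let $n=m^2$ with $m\ge3$, and let

$$W=\sum_{j=1}^{n-1}j\,(e_j-e_{j+1})(e_j-e_{j+1})^\top,\qquad T=10^4(I\otimes V_c+V_c\otimes I),$$

where $V_c$ is the Laplacian of the cycle on $m$ vertices. Both null spaces consist of the constant vectors, so $r=n-1$.

The number $(e_j-e_{j+1})^\top T(e_j-e_{j+1})$ equals $8\cdot10^4$ if $m$ divides $j$, and $10^5$ otherwise. Direct summation gives

$$\operatorname{tr}(W^2)=2n(n-1)^2,\qquad\operatorname{tr}(T^2)=2\cdot10^9\,n,\qquad\operatorname{tr}(WT)=10^4\,n(5n-m-4).$$

For $m=32,48,64$, these formulas reproduce the values $\omega_*=0.0254,\ 0.0575,\ 0.1027$ listed in [5]. There the method is reported to meet its stopping criterion in at most seven steps with $\alpha=0.01$.

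Now take $m=200$, with the same $\alpha$ and with $\omega=\omega_*$. Then $1.344<\omega_*<1.345$. The Rayleigh quotient at $e_1$ and formula (2.2) give

$$1.343<\frac{4\cdot10^4\,\omega_*-1}{\omega_*+4\cdot10^4}\le\tau\le\omega_*.$$

Hence $a>0.63$ and $\ell<5.3$. Since $H\succeq\tilde T$, we also have $\eta_{\min}\ge4\cdot10^4\sin^2(\pi/200)>9.8$. By (3.10),

$$\vartheta(0.01,\omega_*)>1.343-\frac{0.01\cdot5.3}{9.8}>1.33.$$

So the stationary iteration with these parameters is not semi-convergent. By contrast, $\tau(1)\le1$ by (2.2), and the weight $\omega=1$ gives semi-convergence for every $\alpha>0$.

## 5. Conclusions

For systems (1.1) of rank $r\ge2$ and half-angle $\delta>0$, the zero-shift limit of the P-SHSS method is never optimal. The supremum of the ratio between the best zero-shift factor and the best factor over both parameters is exactly $\cot\frac{\pi-2\delta}{2r}$, whereas for commuting $W$ and $T$ the ratio is at most $\sqrt2$.

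For a fixed zero-shift factor $\tau\le1$ and a fixed bound $\kappa>1$ on $\eta_{\max}/\eta_{\min}$, the largest gain is asymptotic to $\frac{\kappa-1}\pi\ln r$. For $\tau\le1$ the gain is also at most $\frac{e\pi}2\exp\frac{\pi\nu}{2a}$ in every dimension, and the exponent cannot be improved.

These results concern the asymptotic factor of the stationary iteration. They do not give the optimal shift for an individual system, and they do not estimate the number of preconditioned GMRES steps.
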